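# On the Complexity of Index-Free Finite-Sum Minimization Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle that samples one of $n$ functions and hides its index still allows exact recovery of a full gradient, at a price of $\tilde O(n^2)$ calls. For smooth functions, variance reduction spreads this price over many iterations. For nonsmooth functions the variance does not decay, and known methods need $\tilde O(\min\{\epsilon^{-2},n^2d\})$ calls in dimension $d$. We show that the complexity of minimizing Lipschitz convex finite sums with such an oracle, using two query points per call, is $\tilde\Theta(\min\{\epsilon^{-2},\,n^2+\sqrt d/\epsilon,\,n^2+nd\})$. The upper bounds come from two variants of SVRG that replace the variance bound with a one-sided inequality valid for all convex functions. The first recovers only $O(\log\log(1/\epsilon))$ full subgradients. The second converges exponentially fast and recovers $O(\log(1/\epsilon))$ of them, in any dimension.

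## 1 Introduction

Consider the finite-sum problem

$$\min_{w\in\mathcal W}\ F(w):=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where $\mathcal W$ is a convex subset of the unit ball of $\mathbb R^d$ and each $f_i$ is convex and $1$-Lipschitz. Hinge-loss classification and least absolute deviations are standard examples. We access (1) through a *stochastic* oracle, which answers each call using a uniformly random $f_i$ and withholds $i$.

Arjevani [Arj17] proved that accurate solutions require $\Omega(n^2)$ such calls. Arjevani, Daniely, Jegelka and Lin [ADJL20] showed that $\tilde O(n^2)$ calls determine a full gradient exactly: it suffices to round the observed frequencies of the answers to multiples of $1/n$. Using this *quantized estimator* at the reference points of SVRG [JZ13], they obtained exponential convergence for smooth, strongly convex sums.

The quantized estimator does not need smoothness. What needs smoothness is the reuse of one full gradient at other points, since a subgradient can jump under an arbitrarily small move. *Can the cost of an exact recovery be shared among many iterations when the individual functions are not smooth?*

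We show that it can. Up to logarithmic factors, the oracle complexity of (1) is

$$\Phi(\epsilon):=\min\Big\{\frac1{\epsilon^2},\ \ n^2+\frac{\sqrt d}{\epsilon},\ \ n^2+nd\Big\}.\tag{2}$$

As in the SVRG variant of [ADJL20], each call evaluates the sampled function at two points. The best earlier bound we know of is $\tilde O(\min\{\epsilon^{-2},n^2d\})$, obtained from SGD and from a cutting-plane method with the quantized estimator.

**Moderate accuracy.** The middle term of (2) is a $1/\epsilon$ rate that requires no smoothness, curvature or proximal access. For example, at $d=n^2$ and $\epsilon=n^{-3/2}$ it equals $n^{5/2}$, while both other terms are of order $n^3$.

**High accuracy.** The last term replaces the product $n^2d$ with $n^2+nd$. For $d\ge n$ this saves a factor of $n$. The total is then essentially what a cutting-plane method would pay if it could enumerate the functions.

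Our contributions are the following.

- We bound the positive part of the SVRG correction in the direction of a minimizer, and give an online procedure whose regret depends on the corrections only through this part.
- We obtain a method that uses $O(\log\log(1/\epsilon))$ full subgradients and $\tilde O(\sqrt d/\epsilon)$ further calls.
- We obtain an exponentially convergent method whose number of full subgradients is independent of $d$.
- We prove a lower bound matching (2) in every regime, and derive the analogous characterization for nonsmooth strongly convex sums.

Section 2 fixes the model. Section 3 reviews existing approaches and states the lower bound. Section 4 develops the one-sided inequality, and Section 5 turns it into algorithms.

## 2 Setup

**Function classes.** The domain $\mathcal W\subset\mathbb R^d$ is a known convex body, that is, a compact convex set with nonempty interior. Each $f_i:\mathcal W\to\mathbb R$ is convex and comes with a fixed measurable choice of subgradients $\nabla f_i(w)$, of Euclidean norm at most $G$. We write $\nabla F=\frac1n\sum_i\nabla f_i$, fix a minimizer $w^*$, and put $F^*=F(w^*)$.

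In the convex case, $\mathcal W$ lies in a ball of radius $R$. Translating and rescaling, we assume that $G=R=1$ and that the ball is centered at the origin. For general parameters, replace $\epsilon$ by $\epsilon/(GR)$. In the strongly convex case, treated in Theorem 4, each $f_i$ is $\mu$-strongly convex and no radius is prescribed.

**Oracle class.** We use the stochastic first-order oracle of [ADJL20]:

$$\mathsf S_\nabla(w_1,\dots,w_B)=\big(f_i(w_j),\nabla f_i(w_j)\big)_{j=1}^B,\qquad i\sim\mathrm{Unif}([n]).$$

The index is drawn independently at each call and is not returned. Our algorithms use $B=2$.

**Minimax oracle complexity.** Let $\mathfrak M(\epsilon,\delta)$ be the smallest number of calls with which, on every admissible domain, some randomized algorithm guarantees $\mathbb P(F(\hat w)-F^*>\epsilon)\le\delta$ for all admissible sums. Only oracle calls are counted. In particular, we compute means of explicitly given densities exactly. Tildes hide polylogarithmic factors in $n,d,1/\epsilon,1/\delta$, and $a_+=\max\{a,0\}$.

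**Known tools.** We use the quantized estimator in the following form.

**Fact 1** ([ADJL20, Lemmas 1 and 2]). *The mean of a list of $n$ vectors can be computed exactly, with probability at least $1-\delta$, from $\lceil2n^2\log(2n/\delta)\rceil$ independent uniform draws from the list, without their indices.*

This many calls at a point $w$ therefore give both $F(w)$ and $\nabla F(w)$. We also use three classical inequalities.

**Fact 2.** *Let $Z$ be a random vector with a log-concave density on $\mathbb R^d$. Let $v\in\mathbb R^d$ and $X=\langle v,Z-\mathbb EZ\rangle$.*

1. *(Borell [Bor74].) For an absolute constant $C_0\ge1$ and all $p\ge1$, we have $(\mathbb E|X|^p)^{1/p}\le C_0\,p\,\mathbb E|X|$.*
2. *(Brascamp–Lieb [BL76].) If the density is $e^{-\alpha\|z\|^2/2}$ times a log-concave function, with $\alpha>0$, then $\mathbb EX^2\le\|v\|^2/\alpha$.*
3. *(Grünbaum [Grü60].) If $Z$ is uniform on a convex body and $v\ne0$, then $\mathbb P(X\le0)\le1-1/e$.*

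## 3 Approaches for Minimizing Nonsmooth Finite Sums

Projected SGD needs no indices and gives $\mathfrak M(\epsilon,1/4)=O(\epsilon^{-2})$ [NJLS09]. For general stochastic problems this rate is optimal even in one dimension [NY83], so any improvement must use the finiteness of the sum. The center-of-gravity method needs $O(d\log(1/\epsilon))$ full subgradients [NY83]. Supplying them by Fact 1 costs $\tilde O(n^2d)$ calls.

Other approaches rely on stronger access or further structure. With indices and a proximal oracle, one can smooth each $f_i$ and apply accelerated variance reduction [WS16]. With indices, one can also exploit functions that depend on few coordinates [DJL+22]. Randomized smoothing [DBW12] uses only subgradients, but its perturbations add fresh noise and the total number of calls remains of order $\epsilon^{-2}$. Methods that combine a few full gradients with many stochastic ones [JZ13, MZJ13, SJM20] assume smoothness.

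To see the difficulty, consider the SVRG estimator at $w$ with reference point $\tilde w$:

$$\nabla F(\tilde w)+v_i,\qquad v_i:=\nabla f_i(w)-\nabla f_i(\tilde w).\tag{3}$$

Take $n=2$, $f_1(w)=|w|$ and $f_2=0$. Whenever $\tilde w<0<w$, the variance of (3) is $1$, however close both points are to the minimizer.

The next theorem limits what any method can achieve.

**Theorem 1.** *For all $n,d,B\ge1$ and $0<\epsilon\le1/32$,*

$$\mathfrak M(\epsilon,1/4)=\Omega\big(\Phi(\epsilon)/B\big)\qquad\text{and}\qquad\mathfrak M(\epsilon,1/4)\ge\frac{nd}{4B}\Big\lfloor\log_{16}\frac1{2n\sqrt d\,\epsilon}\Big\rfloor.$$

The proof is in Section 7.1. The $n^2$ term comes from the coin argument of [Arj17]. For the other terms, we place a hard function of the type used in [NY83, BGP17] in a fraction of the components and set the rest to zero. A fraction of order $\epsilon\sqrt d$ gives the term $\sqrt d/\epsilon$.

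## 4 A One-Sided Substitute for Variance Reduction

We measure the quality of a point by

$$\Gamma(w):=\langle\nabla F(w),w-w^*\rangle,\qquad 0\le F(w)-F^*\le\Gamma(w)\le2.$$

Although the corrections $v_i$ may be large, a good reference point controls them on one side, in one direction.

**Lemma 1.** *For all $w,\tilde w\in\mathcal W$, the vectors $v_i$ in (3) satisfy*

$$\frac1n\sum_{i=1}^n\langle v_i,w^*-w\rangle_+\le\Gamma(\tilde w).$$

**Proof.** Apply the subgradient inequality first at $w$ and then at $\tilde w$:

$$\begin{aligned}\langle v_i,w^*-w\rangle&\le f_i(w^*)-f_i(w)-\langle\nabla f_i(\tilde w),w^*-w\rangle\\&\le f_i(w^*)-f_i(\tilde w)-\langle\nabla f_i(\tilde w),w^*-\tilde w\rangle.\end{aligned}$$

The last expression is nonnegative, so it also bounds the positive part. Its average over $i$ is $F^*-F(\tilde w)+\Gamma(\tilde w)\le\Gamma(\tilde w)$. ∎

The computation is the usual three-point inequality for Bregman divergences. Its useful feature here is that the bound does not depend on $w$.

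To iterate the lemma, we must produce a new reference point with smaller $\Gamma$. A smaller objective value is not enough. For example, let $F(w)=\max\{\theta w,w-\frac12\}$ on $[0,1]$ with $\theta>0$ small. The point $\frac12+\theta$ is $\theta$-optimal, yet has $\Gamma>\frac12$. We will therefore bound a linearized regret and take a *random* iterate as the next reference point.

The regret bound rests on the following lemma. It says that, under a strongly log-concave distribution, a small hinge penalty pays for all the fluctuations of a linear function.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Let $Z$ be as in Fact 2(2), and let $X=\langle v,Z-\mathbb EZ\rangle$ with $\|v\|\le2$. For $0<c\le1$ and $\eta=c_0c\sqrt\alpha$,*

$$\mathbb E\,e^{-\eta(X+cX_+)}\le1.$$

**Proof.** Take $c_0=1/(32e^2C_0^2)$ and put $a=\mathbb E|X|$. Since $X$ is centered, $\mathbb EX_+=a/2$. Fact 2(2) gives $a\le2/\sqrt\alpha$, so $\eta a\le c/(16e^2C_0^2)$. In particular, $2eC_0\eta a\le1/2$.

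Expand the exponential, and use $|X+cX_+|\le2|X|$, Fact 2(1) and $p!\ge(p/e)^p$:

$$\mathbb E\,e^{-\eta(X+cX_+)}\le1-\frac{c\eta a}2+\sum_{p\ge2}(2eC_0\eta a)^p\le1-\frac{c\eta a}2+8e^2C_0^2(\eta a)^2\le1.\qquad∎$$

Now fix a vector $g$ with $\|g\|\le1$, a horizon $T\ge3$, and $c\in(0,1]$. Set $\alpha=d\log T$ and $\eta=c_0c\sqrt\alpha$. Start from the weight function $A_0(z)=e^{-\alpha\|z\|^2/2}\mathbf 1_{\mathcal W}(z)$. In round $t$, play

$$w_t=\mathbb E_{Z\sim\pi_t}Z,\qquad\pi_t(z)\propto A_{t-1}(z)e^{-\eta\langle g,z\rangle}.\tag{4}$$

Then receive a vector $v^t$ with $\|v^t\|\le2$, and update

$$A_t(z)=A_{t-1}(z)\exp\Big(-\eta\langle g+v^t,z-w_t\rangle-\eta c\,\langle v^t,z-w_t\rangle_+\Big).\tag{5}$$

Several ingredients of this procedure are known. It plays the mean of exponential weights, as in [HAK07], on surrogate losses, as in [vEK16]. It applies the predictable part $g$ before playing, as in [RS13]. Gaussian weighting of a centroid was used in [BKL+20] to obtain a $\sqrt d$ dependence for chasing nested convex bodies. The hinge in (5) is what makes the procedure compatible with Lemma 1.

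**Lemma 3.** *There is an absolute constant $C_1$ such that, for every sequence $v^1,\dots,v^T$ as above and every $u\in\mathcal W$,*

$$\sum_{t=1}^T\langle g+v^t,w_t-u\rangle\le c\sum_{t=1}^T\langle v^t,u-w_t\rangle_++\frac{C_1\sqrt{d\log T}}c.$$

**Proof.** We first show that the total weight never increases. Let

$$I_t=\int A_{t-1}(z)e^{-\eta\langle g,z-w_t\rangle}dz.$$

Since $w_t$ is the mean of $\pi_t$, Jensen's inequality gives

$$\int A_{t-1}=I_t\,\mathbb E_{\pi_t}e^{\eta\langle g,Z-w_t\rangle}\ge I_t.$$

Each factor in (5) is log-concave, so Lemma 2 applies to $\pi_t$. With $X=\langle v^t,Z-w_t\rangle$, it gives

$$\int A_t=I_t\,\mathbb E_{\pi_t}e^{-\eta(X+cX_+)}\le I_t.$$

Hence $\int A_T\le\int A_0\le\operatorname{vol}\mathcal W$.

For a lower bound, write $A_T=A_0e^{-\eta S}$, where

$$S(z)=\sum_{t=1}^T\big(\langle g+v^t,z-w_t\rangle+c\langle v^t,z-w_t\rangle_+\big).$$

The function $S$ is $5T$-Lipschitz. Thus $S\le S(u)+10$ on the set $u+\frac1T(\mathcal W-u)\subseteq\mathcal W$, which has volume $T^{-d}\operatorname{vol}\mathcal W$. Comparing the two bounds gives $T^{-d}e^{-\alpha/2-\eta(S(u)+10)}\le1$, that is,

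$$-S(u)\le10+\frac{\alpha/2+d\log T}\eta=10+\frac{3\sqrt{d\log T}}{2c_0c}.$$

The claim follows with $C_1=10+3/(2c_0)$. ∎

## 5 Application to Stochastic Oracles

**Moderate accuracy.** We feed the SVRG corrections to the procedure of Section 4. Put $\rho=\epsilon/64$ and $K=\lceil\log_2\log_2(32/\epsilon)\rceil$. Let $T\ge3$ be the least integer with $C_1\sqrt{d\log T}\le\rho T$. Define

$$\gamma_0=2,\qquad\gamma_k=2\sqrt{\rho\gamma_{k-1}},\qquad c_k=\sqrt{\rho/\gamma_{k-1}}\quad(k\ge1).$$

> **Algorithm 1: Hinge-SVRG**
>
> Choose any $\tilde w_0\in\mathcal W$. For $k=1,\dots,K$:
>
> 1. Recover $g=\nabla F(\tilde w_{k-1})$ by Fact 1, and reset the weights to $A_0$.
> 2. For $t=1,\dots,T$, compute $w_t$ by (4) and call $\mathsf S_\nabla(w_t,\tilde w_{k-1})$. Apply (5) with $v^t=\nabla f_{i_t}(w_t)-\nabla f_{i_t}(\tilde w_{k-1})$. Both steps use $c=c_k$.
> 3. Draw $\tilde w_k$ uniformly from $w_1,\dots,w_T$.
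>
> Return $\tilde w_K$.

**Theorem 2.** *For $0<\epsilon\le1/32$, Algorithm 1 returns an $\epsilon$-optimal point with probability at least $3/4$. It recovers $K=O(\log\log(1/\epsilon))$ full subgradients, and its total number of oracle calls is*

$$O\Big(K\Big(n^2\log(2nK)+\frac{\sqrt{d\log(d/\epsilon)}}\epsilon\Big)\Big).$$

**Proof.** Consider first the ideal process in which step 1 always returns the true subgradient. Conditionally on everything before the call at $w_t$, the mean of $g+v^t$ is $\nabla F(w_t)$. By Lemma 1, the conditional mean of $\langle v^t,w^*-w_t\rangle_+$ is at most $\Gamma(\tilde w_{k-1})$.

Apply Lemma 3 with $u=w^*$, divide by $T$, and take expectations:

$$\mathbb E\,\Gamma(\tilde w_k)\le c_k\,\mathbb E\,\Gamma(\tilde w_{k-1})+\rho/c_k.\tag{6}$$

The definition of $\gamma_k$ gives $\gamma_k=4\rho\,(32/\epsilon)^{2^{-k}}$. In particular $c_k\le1/2$, so the use of Lemma 3 is legitimate, and $\gamma_K\le8\rho=\epsilon/8$. Induction on (6) yields $\mathbb E\,\Gamma(\tilde w_k)\le\gamma_k$. By Markov's inequality, the ideal process fails with probability at most $1/8$.

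Use Fact 1 with failure probability $1/(8K)$ in each epoch. The actual process then coincides with the ideal one except with probability $1/8$. The count of calls follows from $T=O(\sqrt{d\log(d/\epsilon)}/\epsilon)$. ∎

**High accuracy.** A batch of $\tilde O(n)$ calls contains every function about equally often. By Lemma 1, this approximate balance suffices for a cutting plane, provided that we slightly overweight the corrections. From $m$ calls at $(w,\tilde w)$, form

$$\hat g=\nabla F(\tilde w)+\frac5{4m}\sum_{j=1}^mv_{i_j}.\tag{7}$$

Note that $\|\hat g\|\le4$. Call the batch *balanced* if every index occurs between $4m/(5n)$ and $6m/(5n)$ times. By the Chernoff bound, this fails with probability at most $2ne^{-m/(75n)}$.

**Lemma 4.** *For a balanced batch, $\langle\hat g,w-w^*\rangle\ge\Gamma(w)-\frac12\Gamma(\tilde w)$.*

**Proof.** Balance gives $\hat g=\nabla F(w)+\frac1n\sum_i\theta_iv_i$ with every $\theta_i\in[0,\frac12]$. Since $\theta_i\langle v_i,w^*-w\rangle\le\frac12\langle v_i,w^*-w\rangle_+$, the claim follows from Lemma 1. ∎

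We run the center-of-gravity method on these estimates until it yields an accuracy certificate in the sense of [NOR10]. The next reference point is sampled from the certificate. The cuts may have removed $w^*$, so we relax them before the next epoch.

For this algorithm, let $K\ge1$ be the least integer with $16K(3/4)^K\le\epsilon$, and redefine $\gamma_k=2(3/4)^k$. Set

$$\Lambda=8K,\qquad N=\lceil K+3Kd\log(44K)\rceil,\qquad m=n\lceil75\log(32nN)\rceil.$$

> **Algorithm 2: Cut-SVRG**
>
> Set $\mathcal W_0=\mathcal W$ and choose any $\tilde w_0\in\mathcal W$. For $k=1,\dots,K$:
>
> 1. Recover $\nabla F(\tilde w_{k-1})$ by Fact 1. Set $\psi_0\equiv-\infty$.
> 2. For $t=1,2,\dots$, let $w_t$ be the centroid of $\{z\in\mathcal W_{k-1}:\psi_{t-1}(z)\le0\}$. Form $\hat g_t$ by (7) at $(w_t,\tilde w_{k-1})$, and set $\psi_t(z)=\max_{s\le t}\langle\hat g_s,z-w_s\rangle$. Stop at the first $t=T_k$ for which $\min_{\mathcal W_{k-1}}\psi_t\ge-\gamma_{k-1}/4$.
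> 3. Find a probability vector $\lambda$ with $\sum_t\lambda_t\langle\hat g_t,w_t-z\rangle\le\gamma_{k-1}/4$ for all $z\in\mathcal W_{k-1}$. Set $\tilde w_k=w_t$ with probability $\lambda_t$.
> 4. Set $\mathcal W_k=\{z\in\mathcal W_{k-1}:\psi_{T_k-1}(z)\le\Lambda\gamma_{k-1}\}$.
>
> Return $\tilde w_K$. Abort if more than $N$ batches are requested in total.

The vector $\lambda$ in step 3 exists by the stopping rule and the minimax theorem.

**Theorem 3.** *For $0<\epsilon\le1/32$, Algorithm 2 returns an $\epsilon$-optimal point with probability at least $3/4$. It recovers $K=O(\log(1/\epsilon))$ full subgradients, and its total number of oracle calls is*

$$O\Big(K\big(n^2\log(2nK)+nd\log(2K)\log(2ndK)\big)\Big).$$

**Proof.** We analyze an ideal process that never aborts, receives the true subgradient in step 1, and has every unbalanced batch replaced by a balanced one.

*Each epoch is well defined and finite.* Suppose that $\mathcal W_{k-1}$ is a convex body and that epoch $k$ has not stopped after $t$ cuts. Then some $z_0\in\mathcal W_{k-1}$ has $\psi_t(z_0)<-\gamma_{k-1}/4$. In particular, $\hat g_1,\dots,\hat g_t$ are nonzero, and Fact 2(3) gives

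$$\operatorname{vol}\{z\in\mathcal W_{k-1}:\psi_t(z)\le0\}\le(1-1/e)^t\operatorname{vol}\mathcal W_{k-1}.\tag{8}$$

Since $\psi_t$ is $4$-Lipschitz, this set contains $z_0+\frac{\gamma_{k-1}}{32}(\mathcal W_{k-1}-z_0)$. So the next centroid exists, $t$ is bounded, and $\mathcal W_k$ is again a convex body.

*Relaxing the cuts costs little volume.* Take $t=T_k-1$, a point $z_0$ as above, and $\beta=1/(4\Lambda+1)$. Since $\beta\Lambda=(1-\beta)/4$, convexity gives $\psi_t\le0$ on $(1-\beta)z_0+\beta\mathcal W_k$. By (8),

$$\operatorname{vol}\mathcal W_k\le(4\Lambda+1)^d(1-1/e)^{T_k-1}\operatorname{vol}\mathcal W_{k-1}.\tag{9}$$

This also holds trivially when $T_k=1$.

*The relaxed sets retain the minimizer.* Let $E_k$ be the event that $\Gamma(\tilde w_j)\le\Lambda\gamma_j$ for all $j\le k$. The event $E_0$ is certain. On $E_{k-1}$, Lemma 4 and $\Gamma\ge0$ show that each cut of each epoch $j\le k$ satisfies

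$$\langle\hat g_t,w^*-w_t\rangle\le\Lambda\gamma_{j-1}/2.$$

Since $\|\hat g_t\|\le4$ and $\Lambda\ge8$, every point of $\mathcal W$ within distance $\gamma_K$ of $w^*$ survives step 4 of these epochs. Therefore

$$w^*+(3/4)^K(\mathcal W-w^*)\subseteq\mathcal W_k\qquad\text{on }E_{k-1}.\tag{10}$$

*The reference points improve.* On $E_{k-1}$ we may take $z=w^*$ in step 3. With Lemma 4, this gives

$$\sum_t\lambda_t\Gamma(w_t)\le\tfrac14\gamma_{k-1}+\tfrac12\Gamma(\tilde w_{k-1}).$$

Let $a_0=\Gamma(\tilde w_0)\le\gamma_0$ and $a_k=\mathbb E[\Gamma(\tilde w_k)\mathbf 1_{E_{k-1}}]$. The events $E_k$ are decreasing, so $a_k\le\frac14\gamma_{k-1}+\frac12a_{k-1}$. Hence $a_k\le\gamma_k$.

Markov's inequality gives $\mathbb P(E_{k-1}\setminus E_k)\le1/\Lambda$, and so $\mathbb P(E_K)\ge7/8$. On $E_K$ we have $F(\tilde w_K)-F^*\le\Lambda\gamma_K\le\epsilon$.

*Counting the calls.* On $E_K$, multiply (9) over all epochs and use (10):

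$$(3/4)^{Kd}\le(32K+1)^{Kd}(1-1/e)^{\sum_k(T_k-1)}.$$

Since $-\log(1-1/e)>1/3$, it follows that $\sum_kT_k\le N$.

Finally, the first $N$ batches are all balanced except with probability $1/16$. Using Fact 1 with failure probability $1/(16K)$ makes all recoveries correct except with probability $1/16$. Thus, with probability at least $3/4$, the event $E_K$ holds and the actual process coincides with the ideal one. The number of calls is at most $Nm+K\lceil2n^2\log(32nK)\rceil$. ∎

For $d\ge n$ and $\epsilon\le(32n\sqrt d)^{-2}$, Theorems 1 and 3 also identify the exponential rate. The complexity is $nd\log(1/\epsilon)$, up to factors polynomial in $\log n$, $\log d$ and $\log\log(1/\epsilon)$.

Combining the bounds gives our main result. The remaining reductions are in Section 7.2.

**Theorem 4.** *Fix $B\ge2$, let $\delta\le1/4$, and let $\Phi$ be as in (2).*

- *For convex sums with $\epsilon\le GR/32$,*

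$$\mathfrak M(\epsilon,\delta)=\tilde\Theta\big(\Phi(\epsilon/(GR))\big).$$

- *For $\mu$-strongly convex sums with $\sqrt{\mu\epsilon}\le G/128$,*

$$\mathfrak M(\epsilon,\delta)=\tilde\Theta\big(\Phi(\sqrt{\mu\epsilon}/G)\big).$$

*In both cases, the hidden logarithms of the accuracy refer to the argument of $\Phi$.*

## 6 Discussion and Future Work

Smoothness is not needed to share the cost of the quantized estimator among many iterations. Convexity controls the SVRG correction on one side, in the direction of a minimizer, and this is enough to attain the optimal complexity up to logarithms.

The lower bound $\min\{\epsilon^{-2},\sqrt d/\epsilon,nd\}$ holds even if the random index is disclosed after each call. Withholding the index therefore costs at most an additive $n^2$, up to logarithmic factors. Moreover, the proof of Theorem 2 uses the finiteness of the sum only through Fact 1. It applies to any expectation of Lipschitz convex functions for which two-point samples and $O(\log\log(1/\epsilon))$ exact mean subgradients are available.

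Three questions remain open. Both algorithms need $B\ge2$, and for $B=1$ we know no upper bound better than $\tilde O(\min\{\epsilon^{-2},n^2d\})$. For $d\ll n$, we do not know whether the factor $\log(1/\epsilon)$ on the $n^2$ term of Theorem 3 is necessary. Finally, our iterations compute means of log-concave densities, and it would be useful to obtain the same bounds with updates as cheap as a matrix-vector product.

## 7 Supplementary Material

### 7.1 Proof of Theorem 1

Let $\mathcal W$ be the unit ball. Consider an algorithm that makes at most $M$ calls and succeeds with probability at least $3/4$ on every instance.

**The construction.** Fix integers $1\le q\le d$ and $J\ge1$, and a fraction $p\in\{1/n,2/n,\dots,1\}$. Only the first $q$ coordinates are used, and we ignore the others. Draw independent uniform sign vectors $s^1,\dots,s^J\in\{\pm1\}^q$, and define

$$r_l=\frac{4^{-l}}{\sqrt q},\qquad u_0=0,\qquad u_l=u_{l-1}-r_ls^l,$$

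$$\varphi_l(w)=4^{-l}\Big(\|w-u_l\|_\infty-\frac{r_l}2\Big),\qquad\varphi=\max_{1\le l\le J}\varphi_l.$$

The function $\varphi$ is convex and $1$-Lipschitz. Let $pn$ of the individual functions equal $\varphi$ and let the others be zero, so that $F=p\varphi$. We have $\|u_J\|\le1/3$ and $\|u_J-u_l\|_\infty\le r_l/3$ for every $l\ge1$. Hence $F^*<0$.

Suppose that $h:=\|w-u_l\|_\infty\ge r_l$ for some $l<J$. Then $\|w-u_{l+1}\|_\infty\ge r_l-r_{l+1}\ge r_{l+1}$, and

$$\varphi_{l+1}(w)\le4^{-l-1}(h+r_l/8)\le4^{-l}(h-r_l/2)=\varphi_l(w).$$

By induction,

$$\|w-u_l\|_\infty\ge r_l\quad\Longrightarrow\quad\varphi_{l'}(w)\le\varphi_l(w)\ \text{ for all }l'\ge l.\tag{11}$$

**Answering a query.** We evaluate $\varphi(w)$ by a scan through the levels $l=1,2,\dots,J$. At level $l$, put $\xi=w-u_{l-1}$. Inspect the signs $s^l_j$ in order of decreasing $|\xi_j|$, breaking ties by index. Halt at the first $j$ with $s^l_j=\operatorname{sgn}\xi_j$, where $\operatorname{sgn}0=1$. If there is no such $j$, then $u_l$ is now known and the scan proceeds to the next level.

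If the scan halts at $(l,j)$, then $|(w-u_l)_j|=|\xi_j|+r_l$. This is at least $r_l$, and at least $|(w-u_l)_{j'}|$ for every later coordinate $j'$. By (11), $\varphi(w)$ is therefore the maximum of the pieces $4^{-l'}(|(w-u_{l'})_{j'}|-r_{l'}/2)$ over the inspected pairs $(l',j')$. The same is trivially true if the scan never halts.

Define $\nabla\varphi(w)$ to be the subgradient of the first maximal inspected piece, again using $\operatorname{sgn}0=1$. This is a fixed subgradient selection, and the answer depends only on $w$ and the inspected signs.

**Few signs are revealed.** Given the history, every sign not yet inspected is uniform. Each such sign halts the scan with probability $1/2$, so a scan inspects at most two new signs in expectation. A call samples a nonzero function with probability $p$, independently of the history. Thus at most $2BpM$ signs are inspected in expectation, and all $qJ$ are inspected with probability at most $2BpM/(qJ)$.

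Now assume that

$$\epsilon\le\frac{p\,16^{-J}}{2\sqrt q}.\tag{12}$$

If the scan of the output $\hat w$ halts at some level $l$, then $F(\hat w)-F^*>p\,4^{-l}r_l/2\ge\epsilon$. Success therefore requires a scan that never halts. For a given $\hat w$, this happens for exactly one array of signs. If some sign remains uninspected, the conditional probability of success is thus at most $1/2$. Consequently,

$$\frac34\le\frac12+\frac{BpM}{qJ},\qquad\text{that is,}\qquad M\ge\frac{qJ}{4Bp}.\tag{13}$$

This argument is unaffected if the sampled indices are disclosed.

**Choice of parameters.** Take $q=d$, $p=1/n$, and the largest $J$ allowed by (12). This gives the second claim of the theorem, which is vacuous if no $J\ge1$ is allowed.

For the first claim, take

$$J=1,\qquad q=\min\{d,\lfloor(32\epsilon)^{-2}\rfloor\},\qquad p=\lceil32n\epsilon\sqrt q\,\rceil/n.$$

Then $p\le1$, condition (12) holds, and $p\le32\epsilon\sqrt q+1/n$. By (13),

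$$M\ge\frac1{8B}\min\Big\{\frac{\sqrt q}{32\epsilon},\,nq\Big\}=\Omega\Big(\frac1B\min\Big\{\frac1{\epsilon^2},\frac{\sqrt d}\epsilon,nd\Big\}\Big).\tag{14}$$

**The $n^2$ term.** We adapt the argument of [Arj17] to all accuracies. Let $n\ge5$. Choose an integer $b\in[2n\epsilon,2n\epsilon+2]$ with the same parity as $n$, and put $\beta=b/n\le1/2$. Consider the two instances in which $(n\pm b)/2$ functions equal $\langle e_1,w\rangle$ and the rest equal $-\langle e_1,w\rangle$. Their objectives are $\pm\beta\langle e_1,w\rangle$.

Since $\beta>\epsilon$, an $\epsilon$-optimal point identifies the instance. The two transcripts must therefore be at total variation distance at least $1/2$. Each call reveals one biased sign, and the Kullback–Leibler divergence between its two laws is $\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$. Pinsker's inequality gives

$$M\ge\frac1{8\beta^2}=\Omega\big(\min\{\epsilon^{-2},n^2\}\big).\tag{15}$$

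For $n\le4$, the last bound follows from $M\ge1$, which (14) implies. The larger of (14) and (15) is $\Omega(\Phi(\epsilon)/B)$. ∎

### 7.2 Proof of Theorem 4

**Convex sums.** Theorem 1 gives the lower bound. For $\delta=1/4$, the upper bound follows by running the cheapest of SGD, Algorithm 1 and Algorithm 2.

For smaller $\delta$, run $O(\log(1/\delta))$ independent copies, so that at least one succeeds except with probability $\delta/2$. Evaluate $F$ exactly at all the outputs by Fact 1, with total failure probability $\delta/2$, and return the best. The extra $\tilde O(n^2)$ calls are within the bound whenever $\epsilon^{-2}\ge n^2$. Otherwise $\Phi(\epsilon)=\epsilon^{-2}$, and we use SGD, which for bounded subgradients succeeds with probability $1-\delta$ after $O(\epsilon^{-2}\log(1/\delta))$ calls [NJLS09].

**Strongly convex sums.** Put $\bar\epsilon=\sqrt{\mu\epsilon}/G$. Rescaling the argument of $\Phi$ by a constant changes its value by at most a constant factor.

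For the upper bound, every point of $\mathcal W$ is $G^2/(2\mu)$-optimal. A $\Delta$-optimal point lies within distance $\sqrt{2\Delta/\mu}$ of $w^*$. Intersect $\mathcal W$ with the ball of this radius around the point, and apply the convex result with normalized accuracy $\bar\epsilon/3$. If $\Delta\ge\epsilon$, the resulting error is at most

$$\frac{\bar\epsilon}3\,G\sqrt{2\Delta/\mu}=\frac{\sqrt{2\epsilon\Delta}}3\le\frac\Delta2.$$

Thus $O(\log(1/\bar\epsilon))$ stages suffice, with the failure probability divided equally among them.

For the lower bound, take convex instances with subgradient bound $G/2$ on the ball of radius $R=\sqrt{\epsilon/\mu}$. Add $\frac\mu2\|w\|^2$ to each individual function. The new functions are $\mu$-strongly convex, and their subgradients have norm at most $G/2+\mu R\le G$. Each call to their oracle can be simulated by one call to the original oracle.

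An $\epsilon$-optimal point of the new sum is $2\epsilon$-optimal for the original sum. This corresponds to normalized accuracy $4\bar\epsilon\le1/32$, so Theorem 1 gives $\Omega(\Phi(\bar\epsilon))$ calls. ∎
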